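# SHARP SIZE THRESHOLDS FOR KY FAN MINIMAX INEQUALITIES ON DENSE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_0$ be a convex body in $\mathbb R^d$, $d\ge2$. We study the Ky Fan minimax inequality when proper cone-quasiconcavity is assumed only along the collinear triples of a Borel set $D\subset X_0$. For separately lower semicontinuous set-valued mappings, it suffices that $D$ have positive Lebesgue measure in every ball of $X_0$. Lebesgue measure cannot be replaced by any Hausdorff measure whose gauge satisfies $h(r)/r^d\to\infty$, even for real functions that are Lipschitz and everywhere differentiable. For continuous vector-valued functions that are $C^1$ in the first variable, the critical dimension drops by one. Hausdorff dimension greater than $d-1$ in every ball suffices, while dimension $d-1$ does not suffice even for a quadratic polynomial. The critical dimension is also $d-1$ for a vector variational inequality with a continuous single-valued operator.

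2020 *Mathematics Subject Classification.* Primary 49J35; Secondary 28A78, 26B25, 49J40.

*Keywords.* minimax inequality, self-segment-dense set, Hausdorff measure, set-valued mapping, variational inequality.

## 1. Introduction and preliminaries

The minimax inequality of Ky Fan [5] is a basic existence theorem for equilibria and variational inequalities. If $X_0$ is compact and convex, and $f(x,y)$ is quasiconcave in $x$ and lower semicontinuous in $y$, it provides a point $y_0\in X_0$ with

$$\sup_{x\in X_0}f(x,y_0)\le\sup_{x\in X_0}f(x,x).\tag{1.1}$$

László and Viorel [11] showed that convexity hypotheses in such theorems can be confined to a self-segment-dense subset $D$ of $X_0$. They used the unit sphere of $\ell_2$, with the weak topology, to show that denseness alone is not enough. László treated vector equilibrium problems [9] and minimax equalities [10] on self-segment-dense sets, and related segment conditions appear in [6] and [7]. Zhang [17] obtained (1.1) for set-valued mappings that are properly cone-quasiconcave on a self-segment-dense set. His quasiconcavity condition involves only the collinear triples of $D$.

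These results prescribe how $D$ meets segments. We ask how far that structure can be replaced by the mere size of $D$. For Borel subsets of a convex body in $\mathbb R^d$, $d\ge2$, we obtain the following answers.

- For separately lower semicontinuous set-valued mappings, positive Lebesgue measure in every ball is sufficient (Theorem 2.2). This is optimal among all Hausdorff measures, even for Lipschitz, everywhere differentiable real functions (Theorem 2.6 and Corollary 2.7).
- For continuous vector-valued functions that are $C^1$ in $x$, dimension greater than $d-1$ in every ball is sufficient (Theorem 2.9). Dimension $d-1$ is not, even for a quadratic polynomial (Theorem 2.10).
- For the variational inequality of [17] with a continuous single-valued operator, the critical dimension is $d-1$, with no differentiability assumption (Section 3).

Thus the critical dimension for (1.1) is $d$ for every regularity class from lower semicontinuous to Lipschitz and differentiable, and it is $d-1$ for every class from $C^1$ to polynomial. Our positive results assume semicontinuity in $x$ on all of $X_0$, whereas [17] assumes it only outside $D$. Remark 2.3 shows that, with the weaker assumption, no dense set other than a self-segment-dense one can be used.

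In what follows, $d\ge2$, the set $X_0\subset\mathbb R^d$ is compact and convex with nonempty interior, and $V$ is a Banach space ordered by a pointed closed convex cone $C$. So $u\le v$ means $v-u\in C$. Balls $B(x,r)$ are open, $|M|$ is the Lebesgue measure of a set $M$, and $x_1,\dots,x_d$ are the coordinates of $x$. A set is *horizontal* if $x_d$ is constant on it. Set-valued mappings have nonempty values, and functions are regarded as singleton-valued mappings.

**Definition 1.1** ([17, Definitions 1.1 and 1.5]). Let $G:X_0\to2^V$ and $D\subset X_0$.

(i) $G$ is *lower semicontinuous* at $x$ if each open set that meets $G(x)$ also meets $G(x')$ for all $x'$ near $x$.

(ii) $G$ is *properly cone-quasiconcave on $D$* if, whenever $a,b,c\in D$ and $c\in[a,b]$,

$$G(a)\subset G(c)-C\qquad\text{or}\qquad G(b)\subset G(c)-C.$$

For a real function $g$ and $C=[0,\infty)$, condition (ii) reads $g(c)\ge\min\{g(a),g(b)\}$, and we say that $g$ is *quasiconcave on $D$*. If $G$ is lower semicontinuous on $X_0$ and $Q$ is closed, then $\{x:G(x)\subset Q\}$ is closed.

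**Definition 1.2** ([11, Definition 2.2]). A dense subset $E$ of $X_0$ is *self-segment-dense* if $E\cap[a,b]$ is dense in $[a,b]$ for all $a,b\in E$.

*Remark 1.3.* Our question arises from the use of segments in Definition 1.1(ii). In [11], convexity on $D$ is tested on all finite convex combinations. If a continuous real function is quasiconcave on a dense set $D$ in that stronger sense, then it is quasiconcave on $X_0$, because $\operatorname{conv}(U\cap D)=\operatorname{conv}U$ for every open $U\subset\operatorname{int}X_0$.

**Definition 1.4.** A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $\mathcal H^h$ for the corresponding Hausdorff measure. Let $D\subset X_0$.

(i) $D$ is *$h$-thick* if it is Borel and $\mathcal H^h(D\cap B)>0$ for every ball $B\subset X_0$.

(ii) $D$ has *positive capacity in every ball* if, for every ball $B\subset X_0$, some compact subset of $D\cap B$ carries a probability measure $\mu$ with

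$$I(\mu)=\iint|x-y|^{1-d}\,d\mu(x)\,d\mu(y)<\infty.$$

*Remark 1.5.* By Frostman's lemma (see [2, Section II]), a Borel set of positive $\mathcal H^h$-measure has a compact subset carrying a probability measure with $\mu(B(x,r))\le c\,h(r)$ for all $x$ and $r$. Moreover,

$$\int|x-y|^{1-d}\,d\mu(y)=(d-1)\int_0^\infty\mu(B(x,r))\,r^{-d}\,dr.$$

Hence (ii) holds if $D$ is $h$-thick and $\int_0^1h(r)r^{-d}\,dr<\infty$. It also holds if $D$ is Borel and $\dim_H(D\cap B)>d-1$ for every ball $B\subset X_0$.

**Definition 1.6.** A set $Q\subset V$ is a *lower set* if $Q-C\subset Q$.

We state our existence theorems for closed lower sets. If $\beta=\sup_{x\in X_0}F(x,x)$ exists, the choice $Q=\beta-C$ gives the minimax inequality of [17, Theorem 2.1]. The choice $Q=V\setminus\operatorname{int}C$ gives the equilibrium problem of [17, Theorem 2.6].

**Lemma 1.7** ([4, Lemma 1]). *Let $\emptyset\ne E\subset X_0$, and let $G(a)\subset X_0$ be closed for each $a\in E$. If $\operatorname{conv}\{a_1,\dots,a_n\}\subset\bigcup_iG(a_i)$ for all finite subsets $\{a_1,\dots,a_n\}$ of $E$, then $\bigcap_{a\in E}G(a)\neq\emptyset$.*

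**Lemma 1.8** ([16, Lemma 11]). *Let $P\subset\mathbb R$ be an $F_\sigma$ set that has Lebesgue density one at each of its points. Then there is an approximately continuous function $u:\mathbb R\to[0,1]$ with $\{u>0\}=P$.*

We also use the standard fact that a bounded approximately continuous function is the derivative of its indefinite integral at every point.

The next lemma is essentially due to Zhang [17]. We include a proof to make explicit the passage from segments to convex hulls of finite sets.

**Lemma 1.9.** *Let $E$ be self-segment-dense in $X_0$, let $Q$ be a closed lower set, and let $F:X_0\times X_0\to2^V$. Suppose that, for each $a\in E$, the mapping $F(a,\cdot)$ is lower semicontinuous on $X_0$, the mapping $F(\cdot,a)$ is properly cone-quasiconcave on $E$, and $F(a,a)\subset Q$. Then some $y_0\in X_0$ satisfies $F(x,y_0)\subset Q$ for all $x\in E$.*

*Proof.* The sets $G(a)=\{y\in X_0:F(a,y)\subset Q\}$, $a\in E$, are closed. Given $a_1,\dots,a_n\in E$, put

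$$E_1=\{a_1\},\qquad E_i=E\cap\bigcup_{z\in E_{i-1}}[z,a_i].$$

By induction, $E_i$ is dense in $\operatorname{conv}\{a_1,\dots,a_i\}$.

Suppose that $y\in E_n$ lies in none of the sets $G(a_i)$. Then $P=\{x\in E:F(x,y)\not\subset Q\}$ contains every $a_i$. Since $Q$ is a lower set, quasiconcavity shows that $E\cap[a,b]\subset P$ whenever $a,b\in P$. Hence $E_n\subset P$, so $y\in P$, which contradicts $F(y,y)\subset Q$.

Therefore $E_n\subset\bigcup_iG(a_i)$. Take closures and apply Lemma 1.7. □

## 2. Ky Fan minimax inequalities on thick sets

We first show that positive measure in every ball forces a self-segment-dense subset. The proof iterates the continuity argument behind the theorem of Steinhaus [15]. For related statements about Baire category, see [14].

**Lemma 2.1.** *Let $M\subset\mathbb R^d$ be measurable, with $|M\cap B|>0$ for every ball $B$. Then $M$ contains the image of $\mathbb Q^d$ under an invertible affine map.*

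*Proof.* List $\mathbb Q^d$ as $q_1,q_2,\dots$ without repetition. Fix a closed ball $\mathcal A\subset\mathbb R^{d\times d}$ of positive radius that consists of invertible matrices. We choose compact sets $M_i\subset M$ so that each of the compact sets

$$\Omega_n=\{(A,v)\in\mathcal A\times\mathbb R^d:Aq_i+v\in M_i\text{ for }1\le i\le n\}$$

has positive measure. Any $M_1$ of positive measure will do.

Suppose that $M_1,\dots,M_n$ have been chosen. The substitution $z=Aq_{n+1}+v$ gives $|\Omega_n|=\int\rho(z)\,dz$, where

$$\rho(z)=\int_{\mathcal A}\prod_{i=1}^n\mathbf 1_{M_i}\big(z+A(q_i-q_{n+1})\big)\,dA.$$

Each linear map $A\mapsto A(q_i-q_{n+1})$ is onto $\mathbb R^d$. It therefore sends Lebesgue measure on $\mathcal A$ to a measure with bounded density. Hence, for some constant $c_n$,

$$|\rho(z)-\rho(z')|\le c_n\sum_{i=1}^n\big|(M_i-z)\,\triangle\,(M_i-z')\big|.$$

Translation is continuous in $L^1$, so $\rho$ is continuous. Thus $\{\rho>0\}$ is a nonempty open set, and it contains a compact set $M_{n+1}\subset M$ of positive measure. Then $|\Omega_{n+1}|=\int_{M_{n+1}}\rho>0$.

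The sets $\Omega_n$ are nonempty, compact, and decreasing. Any $(A,v)$ in their intersection satisfies $A\mathbb Q^d+v\subset M$. □

**Theorem 2.2.** *Let $D\subset X_0$ be measurable, with $|D\cap B|>0$ for every ball $B\subset X_0$. Let $Q\subset V$ be a closed lower set, and let $F:X_0\times X_0\to2^V$ satisfy the following conditions.*

(i) *$F(x,\cdot)$ is lower semicontinuous on $X_0$ for each $x\in D$.*

(ii) *$F(\cdot,y)$ is properly cone-quasiconcave on $D$ for each $y\in D$.*

(iii) *$F(\cdot,y)$ is lower semicontinuous on $X_0$ for each $y\in X_0$.*

(iv) *$F(x,x)\subset Q$ for each $x\in D$.*

*Then some $y_0\in X_0$ satisfies $F(x,y_0)\subset Q$ for all $x\in X_0$.*

*Proof.* Apply Lemma 2.1 to $M=D\cup(\mathbb R^d\setminus X_0)$. The set $E=(A\mathbb Q^d+v)\cap X_0$ lies in $D$. It is dense in $X_0$ and closed under rational convex combinations, so it is self-segment-dense. Lemma 1.9 gives $y_0$ such that $\{x:F(x,y_0)\subset Q\}$ contains $E$. This set is closed by (iii), so it equals $X_0$. □

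*Remark 2.3.* In [17, Theorem 2.1], condition (iii) is required only at points of $X_0\setminus D$. In that form, the theorem fails for every dense set $D$ that is not self-segment-dense.

Indeed, for such a set there are a line $L$, a linear functional $\ell$, and numbers $s<t$ such that $\ell(D\cap L)$ misses $(s,t)$ but has points on both sides of it. Put $f(x,y)=1$ if $x\in D\cap L$ and

$$\ell(x)\le s<\ell(y)\qquad\text{or}\qquad\ell(y)<t\le\ell(x).$$

Put $f(x,y)=0$ otherwise. The bounded mapping $F(x,y)=[0,f(x,y)]$ is lower semicontinuous in $y$, and it is lower semicontinuous in $x$ at points outside $D$. For each $y$, the set $\{x:f(x,y)=1\}$ is the nonempty intersection of $D$ with a line or a half-line. So $F(\cdot,y)$ is properly cone-quasiconcave on $D$ and $\sup_xF(x,y)=1$, although $F(x,x)=\{0\}$.

We turn to the counterexamples. The next lemma removes countably many forbidden configurations, one at each scale. This method is taken from Keleti [8] and Máthé [12]; see also [3] for large sets with injective projections. We need a version that treats a dense family of sets simultaneously.

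**Lemma 2.4.** *Let $k\in\{d-1,d\}$, and let $h$ be a gauge with $h(r)/r^k\to\infty$ as $r\to0$. There are compact sets $S_1,S_2,\dots\subset\mathbb R^d\setminus\mathbb Q^d$ with the following properties.*

(a) *$\mathcal H^h(S_j)>0$ for every $j$, and every ball contains some $S_j$.*

(b) *No line through two distinct points of $\bigcup_jS_j$ meets $\mathbb Q^d$.*

(c) *If $k=d-1$, then each $S_j$ is horizontal.*

*Proof.* Replacing $h$ by $\min\{h(r),r^{k-1/2}\}$, we may assume that $h(r)\le r^{k-1/2}$. Choose closed axis-parallel $k$-dimensional cubes $\Lambda_j$ so that every ball contains one of them. If $k=d-1$, take them horizontal, with irrational last coordinate. Let $\lambda_j$ be normalized $k$-dimensional Lebesgue measure on $\Lambda_j$. For a finite signed measure $\sigma$ on $\Lambda_j$, put

$$\|\sigma\|_j=|\sigma(\Lambda_j)|+\sup_{x\in\Lambda_j,\ 0<r\le1}\frac{|\sigma(B(x,r))|}{h(r)}.$$

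The assumption on $h$ gives $\|\lambda_j\|_j<\infty$. For $z\in\mathbb Q^d$, let

$$H_z=\{x:x_d=z_d\},\qquad\phi_z(x)=\frac{x_1-z_1}{x_d-z_d}\quad(x\notin H_z).$$

If two points outside $H_z$ are collinear with $z$, then $\phi_z$ takes the same value at both.

Call $(z,j,j',U,U')$ a *task* if $z\in\mathbb Q^d$, $j,j'\ge1$, and $U,U'$ are disjoint balls that miss $H_z$ and have rational centers and radii. The sets $J=[0,\frac13]+\mathbb Z$ and $J'=J+\frac12$ are closed and disjoint. For a task and an integer $N\ge1$, define

$$m_N(x)=\begin{cases}3\cdot\mathbf 1_J(N\phi_z(x)),&x\in U,\\ 3\cdot\mathbf 1_{J'}(N\phi_z(x)),&x\in U',\\ 1,&\text{otherwise.}\end{cases}$$

We claim that, for every index $i$ and every bounded Borel function $u$,

$$\|(m_N-1)u\lambda_i\|_i\to0\qquad(N\to\infty).\tag{2.1}$$

When the other coordinates are fixed, $\phi_z$ is a nonconstant affine function of $x_1$. The functions $3\cdot\mathbf 1_J-1$ and $3\cdot\mathbf 1_{J'}-1$ are bounded and periodic with mean zero. The Riemann–Lebesgue lemma, Fubini's theorem, and dominated convergence therefore give $\int(m_N-1)g\,d\lambda_i\to0$ for each $g\in L^1(\lambda_i)$.

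Since $|m_N-1|\le2$, this convergence is uniform on compact subsets of $L^1(\lambda_i)$. For each $r_0>0$, the functions $u\mathbf 1_{B(x,r)}$ with $x\in\Lambda_i$ and $r_0\le r\le1$ form such a subset. The radii $r<r_0$ contribute to (2.1) at most a constant times $\sup_{r<r_0}r^k/h(r)$, independently of $N$. This bound tends to zero with $r_0$, which proves (2.1).

Now enumerate the tasks, and start with the measures $\lambda_1,\lambda_2,\dots$. At the $t$th task $(z,j,j',U,U')$, multiply the current measures of indices $j$ and $j'$ by the same function $m_N$, only once if $j=j'$. Their densities are bounded, so by (2.1) we can choose $N$ so that each changes by less than $2^{-t-1}$ in its norm.

All measures of index $j$ obtained in this way have mass between $\frac12$ and $\frac32$, and norm at most $c_j=\|\lambda_j\|_j+\frac12$. Let $\mu_j$ be a weak limit of a subsequence of them. Then $\mu_j(\Lambda_j)\ge\frac12$, and

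$$\mu_j(B(x,r))\le c_jh(r)\qquad(x\in\Lambda_j,\ 0<r\le1).$$

Consequently $\mu_j\le c_j\mathcal H^h$. Each set $H_z\cap\Lambda_j$ has dimension at most $k-1$, so it is $\mathcal H^h$-null. We can therefore choose a compact set

$$S_j\subset\operatorname{supp}\mu_j\setminus\bigcup_{z\in\mathbb Q^d}H_z$$

with $\mu_j(S_j)>0$. These sets miss $\mathbb Q^d$ and satisfy (a) and (c).

To prove (b), take distinct points $a\in S_j$ and $b\in S_{j'}$, and let $z\in\mathbb Q^d$. Some task $(z,j,j',U,U')$ has $a\in U$ and $b\in U'$. Let $N$ be the integer chosen for it. The open set $\{x\in U:N\phi_z(x)\notin J\}$ is null for all later measures of index $j$, and hence for $\mu_j$. Thus $N\phi_z(a)\in J$. In the same way, $N\phi_z(b)\in J'$. So $\phi_z(a)\ne\phi_z(b)$, and $a,b,z$ are not collinear. □

**Lemma 2.5.** *Let $k$ and $h$ be as in Lemma 2.4, and let $\eta>0$. There are pairwise disjoint compact sets $K_n\subset X_0$, horizontal if $k=d-1$, such that $\sum_n\operatorname{diam}K_n<\eta$, the set $D=\bigcup_nK_n$ is $h$-thick, and*

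$$a,b,c\in D,\ c\in[a,b]\quad\Longrightarrow\quad c\text{ lies in the same }K_n\text{ as }a\text{ or as }b.\tag{2.2}$$

*Proof.* Enumerate as $B_1,B_2,\dots$ the balls in $X_0$ with rational centers and radii. We choose the sets $K_n$ among the sets $S_j$.

Suppose that $K_1,\dots,K_{n-1}$ have been chosen. Let $R_n$ be the union of all segments with both endpoints in $\bigcup_{i<n}K_i$, including degenerate ones, and all lines that meet two different sets $K_i$ with $i<n$. The sets $K_i$ are compact and disjoint, so $R_n$ is closed. By Lemma 2.4, it misses $\mathbb Q^d$. Hence $B_n\setminus R_n$ contains a ball $B_n'$ of diameter less than $2^{-n}\eta$. Let $K_n$ be one of the sets $S_j$ contained in $B_n'$.

Only (2.2) needs checking. Suppose that it fails for $a,b,c$, and let $n$ be the largest index for which $K_n$ contains one of these points. If $c\in K_n$, then $a$ and $b$ lie in earlier sets, so $c\in R_n$, which is impossible. Thus $c$ lies in an earlier set, and we may assume that $a\in K_n$.

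If also $b\in K_n$, then $c\in B_n'\cap R_n$. Otherwise $b$ and $c$ lie in two different earlier sets, and $a\in B_n'\cap R_n$. Both cases contradict the choice of $B_n'$. □

On the resulting set, a small perturbation of the variable makes every mapping quasiconcave.

**Theorem 2.6.** *Let $h$ be a gauge with $h(r)/r^d\to\infty$ as $r\to0$, and let $\varepsilon>0$. There are a $\sigma$-compact $h$-thick set $D\subset X_0$ and a $1$-Lipschitz, everywhere differentiable map $\Gamma:\mathbb R^d\to\mathbb R^d$ with the following properties.*

(i) *$|\Gamma(x)-x|<\varepsilon$ for all $x\in X_0$.*

(ii) *For every mapping $\Phi:\mathbb R^d\to2^V$, the composition $\Phi\circ\Gamma$ is properly cone-quasiconcave on $D$.*

*In particular, let $\Delta=\operatorname{diam}X_0$ and $\varepsilon\le\Delta/4$. Then $f(x,y)=|\Gamma(x)-\Gamma(y)|^2$ is everywhere differentiable, is Lipschitz on $X_0\times X_0$, and is quasiconcave in $x$ on $D$ for every $y$. Nevertheless,*

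$$f(y,y)=0\qquad\text{and}\qquad\max_{x\in X_0}f(x,y)\ge\Delta^2/16,\qquad\forall y\in X_0.$$

*Proof.* Apply Lemma 2.5 with $k=d$ and $\eta=\varepsilon d^{-3/2}$. For each $n$ and each coordinate, take the smallest closed interval containing the corresponding projection of $K_n$. The union $O\subset\mathbb R$ of all these intervals satisfies $|O|<d\eta$.

By the Lebesgue density theorem, there is an $F_\sigma$ set $P\subset\mathbb R\setminus O$ that has full measure in $\mathbb R\setminus O$ and consists of density points of $\mathbb R\setminus O$. Then $P$ has density one at each of its points. Let $u$ be given by Lemma 1.8. Choose $R$ with $X_0\subset[-R,R]^d$. Since $u^{1/m}\to\mathbf 1_P$, there is an integer $m$ such that $\int_{-R}^R(1-u^{1/m})<d\eta$. Put

$$\gamma(t)=\int_0^tu(s)^{1/m}\,ds,\qquad\Gamma(x)=\big(\gamma(x_1),\dots,\gamma(x_d)\big).$$

The function $u^{1/m}$ is approximately continuous with values in $[0,1]$. So $\gamma$, and hence $\Gamma$, is everywhere differentiable and $1$-Lipschitz. Also $|\gamma(t)-t|<d\eta$ on $[-R,R]$, which gives (i).

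The function $\gamma$ is constant on each interval contained in $O$, so $\Gamma$ is constant on each $K_n$. By (2.2), if $a,b,c\in D$ and $c\in[a,b]$, then $\Gamma(c)\in\{\Gamma(a),\Gamma(b)\}$. This gives (ii).

Finally, take $a,b\in X_0$ with $|a-b|=\Delta$. If $\varepsilon\le\Delta/4$, then $|\Gamma(a)-\Gamma(b)|\ge\Delta/2$. So every $\Gamma(y)$ is at distance at least $\Delta/4$ from $\Gamma(a)$ or from $\Gamma(b)$. □

If $h(r)=r^d\log(1/r)$ for small $r$, then this set $D$ has Hausdorff dimension $d$ in every ball of $X_0$. For general gauges we obtain an exact criterion.

**Corollary 2.7.** *For a gauge $h$, the following statements are equivalent.*

(a) *$\liminf_{r\to0}h(r)/r^d<\infty$.*

(b) *Theorem 2.2 holds with its assumption on $D$ replaced by $h$-thickness.*

(c) *Inequality (1.1) holds for some $y_0\in X_0$ whenever $D$ is $h$-thick and $f:X_0\times X_0\to\mathbb R$ is Lipschitz, differentiable, and quasiconcave in $x$ on $D$ for every $y$.*

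*Proof.* Assume (a). Covering a cube by equal cubes of suitable small diameters shows that its $\mathcal H^h$-measure is at most a fixed multiple of its volume. Hence Lebesgue null sets are $\mathcal H^h$-null, and (b) follows from Theorem 2.2. Statement (c) is a special case of (b). If (a) fails, then (c) fails by Theorem 2.6. □

We next show that continuity of the derivative changes the answer. For Borel sets of dimension greater than $d-1$ in every ball, the following lemma is a consequence of a theorem of Mattila and Orponen [13, Theorem 1.3]. We adapt their mutual energy argument to obtain it under the capacity assumption.

**Lemma 2.8.** *Let $D$ have positive capacity in every ball, and let $a,b$ be distinct interior points of $X_0$. Then there are points $p_n,q_n,b_n\in D$, distinct for each $n$, such that*

$$q_n\in[p_n,b_n],\qquad p_n\to a,\quad q_n\to a,\quad b_n\to b.$$

*Proof.* Take arbitrarily small disjoint balls about $a$ and $b$. They contain compact sets $A,A'\subset D$, respectively, which carry probability measures $\mu,\nu$ with $I(\mu),I(\nu)<\infty$. It suffices to find a line that contains two points of $A$ and a point of $A'$, since the last point cannot lie between the first two. Suppose that there is no such line.

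For a unit vector $e$, let $P_e$ be the orthogonal projection onto $e^\perp$. For $w\in e^\perp$ and $\delta>0$, consider the tube $W=W(e,w)=\{x:|P_ex-w|\le\delta\}$. Let $\tau$ be the measure $dw\,de$ on the pairs $(e,w)$, and put

$$\kappa_\delta(x,y)=\delta^{2-2d}\,\tau\{(e,w):x,y\in W(e,w)\}.$$

There are constants $c_1,c_2>0$, depending only on $d$, such that

$$\kappa_\delta(x,y)\le c_1|x-y|^{1-d}\ \text{ for all }x,y,\qquad\kappa_\delta(x,y)\ge c_2|x-y|^{1-d}\ \text{ if }|x-y|\ge\delta.\tag{2.3}$$

Indeed, the directions with $|P_e(x-y)|\le s$ have measure comparable to $\min\{1,s/|x-y|\}^{d-1}$. For fixed $e$, the admissible points $w$ lie in a ball of radius $\delta$. There are none unless $|P_e(x-y)|\le2\delta$, and they include a ball of radius $\delta/2$ if $|P_e(x-y)|\le\delta$.

Fix $\eta>0$. For all small $\delta$, no tube that meets $A'$ contains two points of $A$ at distance at least $\eta$. Otherwise, compactness would produce a line of the excluded kind. Take such a $\delta<\operatorname{dist}(A,A')$. By (2.3), Fubini's theorem, and the Cauchy–Schwarz inequality,

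$$\begin{aligned}c_2\iint|x-y|^{1-d}\,d\mu\,d\nu&\le\delta^{2-2d}\int\mu(W)\nu(W)\,d\tau\\&\le\Big(\delta^{2-2d}\int_{\{\nu(W)>0\}}\mu(W)^2\,d\tau\Big)^{1/2}\Big(\delta^{2-2d}\int\nu(W)^2\,d\tau\Big)^{1/2}\\&\le c_1\Big(\iint_{|x-y|<\eta}|x-y|^{1-d}\,d\mu\,d\mu\Big)^{1/2}I(\nu)^{1/2}.\end{aligned}$$

The left side is positive and independent of $\eta$. The right side tends to zero with $\eta$, because $I(\mu)<\infty$. This is a contradiction. □

**Theorem 2.9.** *Let $D\subset X_0$ have positive capacity in every ball; for example, let $D$ be Borel with $\dim_H(D\cap B)>d-1$ for every ball $B\subset X_0$. Let $Q\subset V$ be a closed lower set, and let $F:X_0\times X_0\to V$ be a continuous function satisfying the following conditions.*

(i) *$F(\cdot,y)$ is of class $C^1$ on $\operatorname{int}X_0$ for each $y\in D$.*

(ii) *$F(\cdot,y)$ is properly cone-quasiconcave on $D$ for each $y\in D$.*

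(iii) *$F(x,x)\in Q$ for each $x\in D$.*

*Then $F(\cdot,y)$ is properly cone-quasiconcave on $X_0$ for every $y\in X_0$, and some $y_0\in X_0$ satisfies $F(x,y_0)\in Q$ for all $x\in X_0$.*

*Proof.* Fix $y\in D$, and put $G=F(\cdot,y)$. We first prove a vector form of the first-order condition of Arrow and Enthoven [1]:

$$a,b\in\operatorname{int}X_0,\quad G(b)\not\le G(a)\quad\Longrightarrow\quad G'(a)(b-a)\in C.\tag{2.4}$$

Take $p_n,q_n,b_n$ from Lemma 2.8. Since $C$ is closed, $G(b_n)\not\le G(q_n)$ for large $n$. Condition (ii) then forces $G(q_n)-G(p_n)\in C$. Moreover,

$$\frac{q_n-p_n}{|q_n-p_n|}=\frac{b_n-p_n}{|b_n-p_n|}\to\frac{b-a}{|b-a|}.$$

By continuity of $G'$, the quotient $(G(q_n)-G(p_n))/|q_n-p_n|$ tends to $G'(a)(b-a)/|b-a|$. This proves (2.4).

Now let $a,b\in\operatorname{int}X_0$, and put $g(s)=G(a+s(b-a))$ for $s\in[0,1]$. Suppose that $g(1)\not\le g(t)$ for some $t\in(0,1)$. We must show that $g(0)\le g(t)$.

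The set $S=\{s\in[0,1]:g(1)\not\le g(s)\}$ is relatively open. Let $s_0$ be the left endpoint of its component containing $t$. By (2.4), applied to $a+s(b-a)$ and $b$, we have $g'(s)\in C$ for $s_0<s\le t$. Integration gives $g(s_0)\le g(t)$. Consequently $s_0\in S$, since otherwise $g(1)\le g(s_0)\le g(t)$. As $S$ is relatively open, this forces $s_0=0$, and so $g(0)\le g(t)$.

We have shown that

$$F(a,y)\le F(a+t(b-a),y)\qquad\text{or}\qquad F(b,y)\le F(a+t(b-a),y)$$

for a dense set of $(a,b,y,t)\in X_0^3\times[0,1]$. This condition is closed, so it holds throughout. By continuity, (iii) also holds on all of $X_0$. Lemma 1.9 with $E=X_0$ completes the proof. □

No additional smoothness lowers the dimension further.

**Theorem 2.10.** *Let $h$ be a gauge with $h(r)/r^{d-1}\to\infty$ as $r\to0$. There is a $\sigma$-compact $h$-thick set $D\subset X_0$, contained in countably many horizontal hyperplanes, on which every real function of $x_d$ alone is quasiconcave. In particular, the polynomial*

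$$f(x,y)=(x_d-y_d)^2$$

*is quasiconcave in $x$ on $D$ for every $y$, but no $y_0\in X_0$ satisfies (1.1).*

*Proof.* Apply Lemma 2.5 with $k=d-1$. Let $a,b,c\in D$ be distinct, with $c\in[a,b]$. By (2.2), two of these points lie in one horizontal set $K_n$. Hence $a_d=b_d=c_d$, which proves the assertion about quasiconcavity.

Let $[m-w,m+w]$ be the range of $x_d$ on $X_0$. Then $w>0$, $f(x,x)=0$, and $\max_xf(x,y)\ge w^2$ for every $y$. □

*Remark 2.11.* (a) If $h(r)=r^{d-1}\log(1/r)$ for small $r$, then the set in Theorem 2.10 has dimension exactly $d-1$ in every ball of $X_0$. So the dimension bound in Theorem 2.9 is sharp.

(b) For $C^1$ functions we do not obtain an exact criterion on the gauge. Thickness suffices if $\int_0^1h(r)r^{-d}\,dr<\infty$, and it does not suffice if $h(r)/r^{d-1}\to\infty$. We leave the intermediate gauges, including $h(r)=r^{d-1}$, undecided.

(c) Theorem 2.9 covers sets that have no subset which is self-segment-dense in $X_0$. By Lemma 1.9 and continuity, the full-dimensional counterexample of Theorem 2.6 is such a set.

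## 3. Applications

We now consider the variational inequality of [17, Corollary 3.2]. Let $L(\mathbb R^d,V)$ be the space of linear maps from $\mathbb R^d$ to $V$, with the operator norm, and write $\langle A,x\rangle$ for $Ax$. The function $\langle Tx,x-y\rangle$ need not be differentiable when $T$ is merely continuous. Its special form nevertheless gives the lower of our two thresholds.

**Theorem 3.1.** *Let $D\subset X_0$ have positive capacity in every ball. Let $T:X_0\to L(\mathbb R^d,V)$ satisfy the following conditions.*

(i) *$T$ is continuous.*

(ii) *The function $x\mapsto\langle Tx,x-y\rangle$ is properly cone-quasiconcave on $D$ for each $y\in D$.*

*Then some $y_0\in X_0$ satisfies*

$$\langle Tx,x-y_0\rangle\le0,\qquad\forall x\in X_0.$$

*Proof.* Put $F(x,y)=\langle Tx,x-y\rangle$. By continuity in $y$, condition (ii) holds for every $y\in X_0$. Let $a,b\in\operatorname{int}X_0$ satisfy $F(a,b)\not\le0$. We claim that

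$$\langle Tb,b-a\rangle\le0\tag{3.1}$$

and that

$$T\text{ does not vanish identically on any neighborhood of }b.\tag{3.2}$$

Take $p_n,q_n,b_n$ from Lemma 2.8. The vector $F(p_n,q_n)$ is a positive multiple of $F(p_n,b_n)$, so $F(p_n,q_n)\not\le0$ for large $n$. Since $F(q_n,q_n)=0$, condition (ii) with $y=q_n$ gives $F(b_n,q_n)\le0$. In the limit we obtain (3.1).

For (3.2), the separation theorem provides $\ell\in V^*$ that is nonnegative on $C$ and satisfies $\ell(F(a,b))>0$. Let $m_n=(p_n+q_n)/2$. Then $F(p_n,m_n)$ is a positive multiple of $\langle Tp_n,p_n-b_n\rangle$, and $F(q_n,m_n)$ is a negative multiple of $\langle Tq_n,p_n-b_n\rangle$. Both of the latter vectors tend to $F(a,b)$. So, for large $n$,

$$\ell(F(p_n,m_n))>0>\ell(F(q_n,m_n)).$$

Thus $F(p_n,m_n)\not\le F(q_n,m_n)$, and (ii) with $y=m_n$ gives $F(b_n,m_n)\le F(q_n,m_n)$. Hence $\ell(F(b_n,m_n))<0$, and $Tb_n\ne0$. This proves (3.2).

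We now apply Lemma 1.7 to the closed sets $G(a)=\{y\in X_0:F(a,y)\le0\}$, $a\in\operatorname{int}X_0$. Suppose that a convex combination $b^*=\sum_i\alpha_ia_i$ of interior points lies in none of the sets $G(a_i)$. Choose $r>0$ so that, for every $i$, we have $B(a_i,2r)\subset X_0$ and

$$F(a,b)\not\le0\qquad\text{for all }a\in B(a_i,2r),\ b\in B(b^*,r).$$

Fix $b\in B(b^*,r)$ and $|v|<r$. Applying (3.1) with $a=a_i+(b-b^*)-v$ gives

$$\langle Tb,b^*-a_i+v\rangle\le0.$$

Multiplying by $\alpha_i$ and summing, we get $\langle Tb,v\rangle\le0$. The same holds for $-v$, and $C$ is pointed, so $Tb=0$. Thus $T$ vanishes on $B(b^*,r)$, which contradicts (3.2) for the pair $a_1,b^*$.

Lemma 1.7 therefore yields $y_0$ with $F(x,y_0)\le0$ for all $x\in\operatorname{int}X_0$. By continuity, the inequality holds for all $x\in X_0$. □

**Example 3.2.** Dimension $d-1$ in every ball is not sufficient in Theorem 3.1, even for affine operators. Let $D$ be the set of Remark 2.11(a), and let $[m-w,m+w]$ be the range of $x_d$ on $X_0$. Take $V=\mathbb R$, $C=[0,\infty)$, and $\langle Tx,v\rangle=(x_d-m)v_d$. Then

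$$\langle Tx,x-y\rangle=(x_d-m)(x_d-y_d)$$

is quasiconcave in $x$ on $D$ by Theorem 2.10. Its values at $x_d=m+w$ and at $x_d=m-w$ add up to $2w^2$. Hence $\max_{x\in X_0}\langle Tx,x-y\rangle\ge w^2>0$ for every $y\in X_0$, and the variational inequality has no solution.
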